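# Large p Small n: Conditional Inference for a Normal Mean after Monotone Selection of Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract** High-dimensional and functional data are commonly analysed by reading a number $k$ off the sample eigenvalues and applying Hotelling's $T^2$ to the first $k$ sample principal components. For normal data we show that a small correction makes this valid *conditionally on the selected $k$*, in every dimension $p\le\infty$ and with completely unknown covariance. The selection rule must be monotone: enlarging the retained eigenvalues must not change its decision. At levels $\alpha\le 0.1$ it suffices to replace the $n-k$ denominator degrees of freedom by $n-k-\sqrt k$, provided this is at least 2. For $k\le2$, removing one degree of freedom suffices at every level. The explained-variance rule is not monotone, and we show that no finite critical value makes it conditionally valid for all covariances.

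**Key words:** Functional data analysis, Hotelling's theorem, Selective inference, Stein's method.

## 1 Introduction

Medical imaging and many other fields produce samples of a few dozen curves, each recorded at hundreds of points. The sample covariance is then singular, and Hotelling's theorem does not apply. The usual remedy is to inspect the sample eigenvalues, keep the components that stand out, and treat their scores as an ordinary multivariate sample.

Secchi, Stamm and Vantini (2010) questioned this practice. They wanted inference for the mean with finite $n$, no prescribed basis and unknown covariance. In their study of carotid arteries they drew the classical ellipse on two sample principal components and warned that it ignores the randomness of the plane. They proposed instead a Moore–Penrose version of $T^2$, calibrated as $p\to\infty$ under regularity conditions on the covariance (see also Secchi et al., 2013).

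Their warning raises a quantitative question. One sample covariance matrix chooses the directions, chooses their number and studentizes the scores. How much must the ellipse be enlarged so that it has the stated coverage, given the choice that was made?

For normal data and monotone rules, we show that very little enlargement is needed. The bound involves no limit in $n$ or $p$, no eigengap, and no lower bound on the probability of the selection. For the two carotid samples, lengthening the axes by 2% is enough.

Section 2 recalls what is known. Section 3 states the new results, Section 4 returns to the carotid study, and Section 5 contains the proofs.

## 2 Inference on Principal Components: State of the Art

The classical result can be put in the following form (Anderson, 2003).

**Theorem 1 (Hotelling's Theorem).** *Assume that (i) $Z\sim N_k(0,\Sigma)$ with $\Sigma$ invertible, (ii) $mS\sim\mathrm{Wishart}_k(\Sigma,m)$ with $m\ge k$, (iii) $Z$ and $S$ are independent. Then $Z'S^{-1}Z=mU/V$, where $U\sim\chi^2(k)$ and $V\sim\chi^2(m-k+1)$ are independent.*

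In functional data analysis, the use of $T^2$ on estimated components is justified by letting $n\to\infty$, typically with separated eigenvalues (Horváth and Kokoszka, 2012; Choi and Reimherr, 2018).

The closest finite-sample work is that of Läuter (1996) and Läuter et al. (1998). Their tests are exact in every dimension. However, they take the components, and any choice of their number, from the scatter matrix centred at the hypothesized mean, so the selection changes with the value being tested. Srivastava and von Rosen (2004) used the components of $S$ itself when $\Sigma$ has known rank $k$. Kropf et al. (2009) found that test to be conservative when the rank is larger. There $k$ is fixed in advance.

Error control conditional on the selected model is the criterion of selective inference (Fithian et al., 2014). For principal components, conditional methods have been developed by Choi et al. (2017) and Perry et al. (2024). They assume isotropic noise and study the rank or the explained variance of a signal matrix. We know of no corresponding finite-sample result for $T^2$ with unrestricted $\Sigma$.

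## 3 Inference for the Mean after Selection of the Components

The data lie in a real separable Hilbert space of dimension $p\le\infty$, with inner product written $x'y$. The covariance $\Sigma$ has finite trace. The notation $mS\sim\mathrm{Wishart}(\Sigma,m)$ means that $mS=\sum_{r=1}^m y_ry_r'$ with independent $y_r\sim N(0,\Sigma)$.

Let $\hat\lambda=(\hat\lambda_1,\dots,\hat\lambda_m)$ be the leading eigenvalues of $S$, padded with zeros if necessary, and let $e_1,e_2,\dots$ be its orthonormal eigenvectors. Put $\mathcal D=\{l\in\mathbb R^m:l_1\ge\dots\ge l_m\ge0\}$.

A Borel set $A\subset\mathcal D$ is **$k$-monotone** if
$$l\in A,\quad l^*\in\mathcal D,\quad l_i^*\ge l_i\ (i\le k),\quad l_j^*=l_j\ (j>k)\qquad\Longrightarrow\qquad l^*\in A .$$
Its dependence on the discarded eigenvalues is unrestricted. A rule $\hat k=\hat k(\hat\lambda)$ is **monotone** if $\{\hat k=k\}$ is $k$-monotone for every $k$. Here are two families of monotone rules with values in $\{1,\dots,K\}$.

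- **Threshold rules.** Keep the first component, then continue as long as $\hat\lambda_i>c_i$, for prescribed $c_i\ge0$. This includes parallel analysis (Horn, 1965) with fixed reference values.
- **Noise-floor rules.** Take the largest $i\le K$ with $\hat\lambda_i>h_i(\hat\lambda_{i+1},\dots,\hat\lambda_m)$, or 1 if there is none. The $h_i\ge0$ are arbitrary Borel functions. Examples are the last gap of the scree plot exceeding a fixed size (cf. Cattell, 1966; Onatski, 2010), the last large ratio, and the last eigenvalue exceeding a multiple of the mean of its successors.

We write $F_{1-\alpha}(f,d)$ for the $(1-\alpha)$-quantile of the $F$ distribution, allowing non-integer $d$.

**Theorem 2 (Selective Hotelling's Theorem).** *Assume that:*

*(i) $Z_1,\dots,Z_q\sim$ iid $N(0,\Sigma)$, where $\Sigma$ has rank at least $k$;*

*(ii) $mS\sim\mathrm{Wishart}(\Sigma,m)$ is independent of the $Z_r$, and $m\ge k+1$;*

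*(iii) $A$ is $k$-monotone and $\mathcal E=\{\hat\lambda\in A\}$ has positive probability.*

*Put*
$$T^2=\sum_{r=1}^q\sum_{i=1}^k\frac{(e_i'Z_r)^2}{\hat\lambda_i},\qquad f=kq,\qquad \nu=m-k-1+\frac1{\min(k,q)} .$$

*(a) Conditionally on $\mathcal E$, we have $T^2=mU/V$ with $U$ and $V$ independent, $U\sim\chi^2(f)$, and*
$$E[\varphi(V)\mid\mathcal E]\le E\,\varphi(\chi^2(\nu))$$
*for every nonnegative, nonincreasing, convex $\varphi$.*

*(b) With $d=\nu+1-\delta$,*
$$P\Big[T^2>\frac{mf}{d}F_{1-\alpha}(f,d)\ \Big|\ \mathcal E\Big]\le\alpha$$
*in each of the following cases:*

- *$\delta=\sqrt f$, $\ 0<\alpha\le0.1$ and $d\ge2$;*
- *$\delta=\max(1,f-1)$, $\ 0<\alpha<1$ and $d>0$.*

For $q=1$ we have $\nu=m-k$. Thus part (a) recovers Theorem 1 as an inequality, at the price of one degree of freedom. For $q>1$, $T^2$ is the Lawley–Hotelling trace, so the theorem also covers comparisons of $q+1$ normal groups with a common covariance.

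For one sample of size $n$, let $\bar X$ and $S$ be the sample mean and covariance, and define
$$d_k=\begin{cases}n-k-1,&k\le2,\\ n-k-\sqrt k,&k\ge3,\end{cases}\qquad t_k=\frac{(n-1)k}{d_k}F_{1-\alpha}(k,d_k),$$
$$T_k^2(\mu)=n\sum_{i\le k}\frac{\{e_i'(\bar X-\mu)\}^2}{\hat\lambda_i}.$$

**Corollary 1 (Selective Hotelling's Corollary).** *Assume that:*

*(i′) $X_1,\dots,X_n\sim$ iid $N(\mu,\Sigma)$;*

*(ii′) $\hat k\in\{1,\dots,K\}$ is a monotone rule, $d_K\ge2$, and $\hat\lambda_{\hat k}>0$ almost surely.*

*Then, for $\alpha\le0.1$ and every $k$ with $P[\hat k=k]>0$, almost surely*
$$P\big[T_k^2(\mu)\le t_k\ \big|\ \hat k=k,\ \hat\lambda_{k+1},\dots,\hat\lambda_{n-1}\big]\ge1-\alpha .$$
*For $k\le2$ this holds at every level $\alpha$.*

A **Confidence Region** for the mean, with conditional and hence unconditional coverage at least $1-\alpha$, is therefore
$$CR=\{\mu_0:\ T_{\hat k}^2(\mu_0)\le t_{\hat k}\}.\tag1$$
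The corresponding **Hypothesis Test** rejects $H_0:\mu=\mu_0$ when $\mu_0\notin CR$.

Little is lost by this calibration. If $\Sigma$ has rank $k$ and $k$ components are always kept, the classical critical value is exact, so no smaller one can work in general. For fixed $\alpha$, the ratio of $t_k$ to that value tends to 1 whenever $\sqrt k/(n-k)\to0$, because both chi-square denominators divided by $n-k$ then tend to 1 in probability.

The next result shows that neither the restriction on the rule nor the correction can simply be deleted.

**Proposition 1.** *Assume (i′) with $p=2$ and $\Sigma=\mathrm{diag}(1,\varepsilon)$.*

*(a) Let $n\ge3$, and let $\hat k$ be the smallest number of components explaining at least a fraction $\theta\in(1/2,1)$ of the sample variance. For every finite $t$, $P[T_2^2(\mu)\le t\mid\hat k=2]\to0$ as $\varepsilon\to0$.*

*(b) Let $n=3$ and $0<\alpha<1$. There are $\varepsilon,c>0$ such that $P[T_1^2(\mu)\le F_{1-\alpha}(1,2)\mid\hat\lambda_2\le c]<1-\alpha$.*

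We do not claim that our correction is the smallest possible. In particular, we have not determined whether any correction is needed when $n\ge k+3$.

Like the region of Secchi et al. (2010), region (1) is a cylinder. It can be closed, crudely, by the following bound.

**Proposition 2.** *Assume (i′), (ii′) and $P[\hat k=k]>0$. Let $\Pi$ project onto the span of $e_1,\dots,e_k$, and let $\bar\lambda$ be the harmonic mean of $\hat\lambda_1,\dots,\hat\lambda_k$. Then*
$$E\big[\|(I-\Pi)(\bar X-\mu)\|^2/\bar\lambda\ \big|\ \hat k=k\big]\le (n-1)/n .$$

By Markov's inequality, adding the constraint $\|(I-\Pi)(\bar X-\mu_0)\|^2\le\bar\lambda/\beta$ to (1) gives a bounded region for the whole mean, with conditional coverage at least $1-\alpha-\beta$.

## 4 An Application to the Carotid Artery Study

Secchi et al. (2010) analyse radius functions on a grid of $p=258$ points, in groups of $n=32$ and $n=33$ patients. We do not reanalyse the curves, since our critical values depend only on $n$, $k$ and $\alpha$. For $n=32$ and $\alpha=0.05$ they are as follows.

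| $k$ | Classical value | $t_k$ | Lengthening of the axes |
|---|---|---|---|
| 1 | 4.16 | 4.31 | 1.8% |
| 2 | 6.85 | 7.11 | 1.9% |
| 4 | 12.0 | 13.1 | 4.3% |
| 9 | 28.1 | 33.4 | 8.9% |

For $n=33$ and $k=2$ the two values are 6.82 and 7.07.

Their Figure 1 contrasts the classical ellipses with the much larger projections of their own region, which constrains all $n-1$ sample components simultaneously. Under their normal model, the classical ellipses enlarged by 2% cover the projected mean with probability at least 95%. This remains true conditionally on any monotone rule having selected two components. It holds on any grid and for the undiscretized curves.

## 5 Proofs

We use Gaussian integration by parts, in the tradition of the Wishart identities of Stein and Haff (Haff, 1979; see Chételat and Wells, 2012, for the singular case), together with Stein's equation for the chi-square law (Luk, 1994). The main step is to integrate along a vector field that raises the retained eigenvalues and leaves the others fixed. The selection then contributes a term of known sign, and so does the rotation of the eigenvectors.

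### 5.1 A differential inequality

Let $W=mS$, with eigenvalues $l_a=m\hat\lambda_a$, and put $l=(l_1,\dots,l_m)$. The positive eigenvalues are almost surely simple. This is classical in finite rank. In infinite rank, the Gram matrix of the $y_r$ has a density, being the sum of a matrix with a density and an independent matrix. In particular $l_k>l_{k+1}$ almost surely.

Let $Z$ have rows $Z_r'$, and set
$$Q=(e_1,\dots,e_k),\quad L=\mathrm{diag}(l_1,\dots,l_k),\quad\Gamma=Q'\Sigma Q,\quad Z_*=ZQ,$$
$$\tau=\mathrm{tr}(Z_*L^{-1}Z_*')=T^2/m,\qquad U=\mathrm{tr}(Z_*\Gamma^{-1}Z_*'),\qquad V=U/\tau .$$
Given $W$, the matrix $Z_*\Gamma^{-1/2}$ is standard normal. Its squared norm is $U$, and $V$ depends only on its direction and on $W$. Hence
$$U\sim\chi^2(f)\ \text{ is independent of }(W,V).\tag2$$

Call $\omega:\mathbb R^m\to[0,1]$ a *weight* if it is Lipschitz, is nondecreasing in its first $k$ arguments, and vanishes on $\{l_k-l_{k+1}<\epsilon\}$ for some $\epsilon>0$.

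**Lemma 1.** *Let $p<\infty$ and let $\Sigma$ be invertible. Let $H\ge0$ be $C^1$ on $(0,\infty)$, with $H(v)/\sqrt v$ nonincreasing and $H'$ of polynomial growth at infinity. For every weight $\omega$,*
$$E\Big[\omega(l)\Big\{2H'(V)+\Big(\frac{\nu-1}V-1\Big)H(V)\Big\}\Big]\le0 .$$

*Proof.* Fix a nonzero smooth $\psi\ge0$ with compact support in $(0,\infty)$, and put $\Psi(\tau,U)=\psi(U)H(U/\tau)$. With subscripts denoting partial derivatives, the assumptions on $H$ give
$$\Psi\ge0,\qquad\Psi+2\tau\Psi_\tau\ge0 .\tag3$$
Below, $i,i'\le k<j,j'\le p$, and entries of $p\times p$ matrices refer to the eigenbasis of $W$.

*Step 1: the vector field.* Let $Y$ have rows $y_r'$, so that $W=Y'Y$. Put $\Pi=QQ'$, $W^-=QL^{-1}Q'$ and $B=Z'Z$. For fixed $Z$, consider
$$\Xi(Y)=YW^-B,$$
and denote differentiation along $\Xi$ by a dot. Then $\dot W=\Pi B+B\Pi$, that is,
$$\dot W_{ii'}=2B_{ii'},\qquad\dot W_{ij}=B_{ij},\qquad\dot W_{jj'}=0 .$$
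Thus $\dot l_i\ge0$ and $\dot l_j=0$, and so $\dot\omega\ge0$ almost everywhere.

A symmetric perturbation $\Delta$ of $W$ changes $\Pi_{ij}$ at first order by $\Delta_{ij}/(l_i-l_j)$. It changes $(W^-)_{ab}$ by $\gamma_{ab}\Delta_{ab}$, where
$$\gamma_{ii'}=-\frac1{l_il_{i'}},\qquad\gamma_{ij}=\gamma_{ji}=\frac1{l_i(l_i-l_j)},\qquad\gamma_{jj'}=0 .$$
Since $\tau=\mathrm{tr}(W^-B)$, writing $\rho=\mathrm{tr}\{(W^-B)^2\}$ we get
$$\dot\tau=-2\rho+2\sum_{i,j}\frac{B_{ij}^2}{l_i(l_i-l_j)} .\tag4$$

The divergence of $\Xi$ is linear in $B$, so it suffices to compute it for $B=xx'$. Row $r$ of $\Xi$ is then $(y_r'W^-x)x'$. Moving $y_r$ in direction $x$ gives $\Delta=y_rx'+xy_r'$. Summing over $r$ and using $\sum_r y_ry_r'=W$ gives
$$\mathrm{div}\,\Xi=m\tau+\sum_{a,b}\gamma_{ab}l_aB_{bb}+\sum_a\gamma_{aa}l_aB_{aa}
=(m-k-1)\tau+\sum_{i,j}\frac{B_{jj}+l_jB_{ii}/l_i}{l_i-l_j}.\tag5$$

Let $M=Z_*\Gamma^{-1}Q'\Sigma$, which equals $E[Z\mid W,Z_*]$. Define the following vectors in $\mathbb R^q$:
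$$z_a=Ze_a,\qquad\eta_j=Me_j,\qquad\zeta_j=z_j-\eta_j,\qquad w_i=\text{column $i$ of }Z_*\Gamma^{-1}.$$
Then $B_{ab}=z_a'z_b$. Since $U$ depends on $Q$ only through its range, we may differentiate it with $\dot Q=\dot\Pi Q$. This yields
$$\dot U=2\,\mathrm{tr}\{(Z-M)\dot Q\Gamma^{-1}Z_*'\}=2\sum_{i,j}\frac{(z_i'z_j)(\zeta_j'w_i)}{l_i-l_j}.\tag6$$

*Step 2: integration by parts in $Y$.* Where $\omega\ne0$, the quantities $l_k$, $l_k-l_{k+1}$ and $V\ge l_k/\|\Sigma\|$ are bounded away from zero. Also $V\le l_1\|\Sigma^{-1}\|$. Hence $\omega\Psi\Xi$ is locally Lipschitz, and it and its derivatives grow polynomially in $(Y,Z)$. Therefore
$$E\,\mathrm{div}(\omega\Psi\Xi)=E[\omega\Psi\,\mathrm{tr}(\Xi\Sigma^{-1}Y')]=E[\omega\Psi\,\mathrm{tr}(Z\Sigma^{-1}QZ_*')]=E[\omega\Psi U].$$
The last equality replaces $Z$ by its conditional mean $M$. Insert (4)–(6), and drop the nonnegative terms containing $\dot\omega$ or $l_jB_{ii}$. We obtain
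$$E\Big[\omega\Big\{\big((m-k-1)\tau-U\big)\Psi-2\rho\Psi_\tau+\sum_{i,j}\frac{R_{ij}}{l_i-l_j}\Big\}\Big]\le0,\tag7$$
where
$$R_{ij}=|z_j|^2\Psi+\frac{2(z_i'z_j)^2}{l_i}\Psi_\tau+2(z_i'z_j)(\zeta_j'w_i)\Psi_U .$$

*Step 3: $E[R_{ij}\mid W]\ge0$.* Given $(W,Z_*)$, we have $\zeta_j\sim N(0,\sigma_j^2I_q)$, with $\sigma_j^2$ depending only on $W$. Consequently
$$E[R_{ij}\mid W,Z_*]=\Big\{|\eta_j|^2\Psi+\frac{2(z_i'\eta_j)^2}{l_i}\Psi_\tau\Big\}+\sigma_j^2\Big\{q\Psi+\frac{2|z_i|^2}{l_i}\Psi_\tau+2z_i'w_i\Psi_U\Big\}.$$
The first brace is nonnegative by (3), because $0\le(z_i'\eta_j)^2/l_i\le\tau|\eta_j|^2$.

The second brace is the divergence of $\Psi z_i$ with respect to $z_i$. Given $W$, the density of $Z_*$ is proportional to $e^{-U/2}$, and $\nabla_{z_i}U=2w_i$. So this brace has conditional mean $E[z_i'w_i\Psi\mid W]$.

To find the sign of this mean, choose $C$ such that $\Gamma=C'C$ and $D=CL^{-1}C'$ is diagonal. Write $Z_*=NC$, with $N$ standard normal. Both $\tau$ and $U$ are unchanged when a column of $N$ changes sign. Hence $D_1=E[N'N\Psi\mid W]$ is diagonal and nonnegative. It follows that
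$$E[L^{-1}Z_*'Z_*\Gamma^{-1}\Psi\mid W]=C^{-1}DD_1(C')^{-1}$$
is positive semidefinite. Its $i$th diagonal entry is $E[z_i'w_i\Psi\mid W]/l_i$, which is therefore nonnegative.

*Step 4: conclusion.* By Step 3 we may delete the sum in (7). Moreover $\tau^2/\min(k,q)\le\rho\le\tau^2$, so (3) gives
$$-2\rho\Psi_\tau\ge-2\tau^2\Psi_\tau-\Big(1-\frac1{\min(k,q)}\Big)\tau\Psi .$$
Thus
$$0\ge E\big[\omega\{((\nu-1)\tau-U)\Psi-2\tau^2\Psi_\tau\}\big]
=E\Big[U\psi(U)\,\omega\Big\{\Big(\frac{\nu-1}V-1\Big)H(V)+2H'(V)\Big\}\Big].$$
By (2), the positive factor $E[U\psi(U)]$ can be divided out. ∎

### 5.2 Passage to arbitrary dimension and selection events

**Lemma 2.** *Under the assumptions of Theorem 2, let $\delta\ge1$ and $d=\nu+1-\delta>0$. Let $\varphi$ be bounded, continuous and nonincreasing, with $\bar\varphi=E\varphi(\chi^2(d))$. Suppose that a $C^1$ function $G\ge0$ satisfies*
$$2vG'(v)+(d-v)G(v)=\varphi(v)-\bar\varphi\tag8$$
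*and that $v^{(1-\delta)/2}G(v)$ is nonincreasing. Then $E[\varphi(V)\mid\mathcal E]\le\bar\varphi$.*

*Proof.* First let $\Sigma$ have finite rank, and restrict to its range. The function $H(v)=v^{1-\delta/2}G(v)$ satisfies the assumptions of Lemma 1; the growth condition follows from (8). That lemma gives
$$E[\omega V^{-\delta/2}\{\varphi(V)-\bar\varphi\}]\le0.$$
Choose $v_0>0$ with $\varphi(v_0)=\bar\varphi$. Since $(v^{-\delta/2}-v_0^{-\delta/2})\{\varphi(v)-\bar\varphi\}\ge0$, we conclude that
$$E[\omega(l)\{\varphi(V)-\bar\varphi\}]\le0\quad\text{for every weight }\omega.\tag9$$

In infinite rank, project all vectors onto a growing number of eigenvectors of $\Sigma$. The projected $W$ converges to $W$ in norm. Since $l_k>l_{k+1}$, both $l$ and $V$ converge almost surely. Bounded convergence gives (9) again.

Finally, choose compact sets $K_1\subset mA\cap\{l_k>l_{k+1}\}$ and $K_2\subset\mathcal D\setminus mA$ whose union contains $l$ with probability arbitrarily close to 1. The closed set $K_1^+=K_1+([0,\infty)^k\times\{0\})$ is disjoint from $K_2$, because $A$ is $k$-monotone. For large $J$, the function $\omega=(1-J\,\mathrm{dist}(\cdot,K_1^+))_+$ is a weight equal to 1 on $K_1$ and 0 on $K_2$. Hence (9) extends to the indicator of $\mathcal E$. ∎

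### 5.3 Proof of Theorem 2 and Corollary 1

*Part (a).* The representation follows from (2). Every $\varphi$ in the statement is a constant plus a positive mixture of the functions $(c-v)_+$, so it suffices to treat these.

Take $\delta=1$, so that $d=\nu$, and let $p_d$ be the $\chi^2(d)$ density. Since $(2vp_d)'=(d-v)p_d$, equation (8) is solved by $G(v)=\{2vp_d(v)\}^{-1}\int_0^v(\varphi-\bar\varphi)p_d$. Explicitly,
$$G(v)=\begin{cases}1-\tfrac12E(\chi^2(d)-c)_+\displaystyle\int_0^1u^{d/2-1}e^{v(1-u)/2}\,du,&v\le c,\\[2mm] \tfrac12\bar\varphi\displaystyle\int_1^\infty u^{d/2-1}e^{-v(u-1)/2}\,du,&v\ge c.\end{cases}$$
This function is nonincreasing and positive, so Lemma 2 applies.

*Part (b).* Let $\pi(s)\propto s^{f/2-1}(1+s)^{-(f+d)/2}$ be the density of the ratio of independent $\chi^2(f)$ and $\chi^2(d)$ variables. Let $t=(f/d)F_{1-\alpha}(f,d)$ be its upper $\alpha$-quantile. Take $\varphi(v)=P[\chi^2(f)>tv]$. Then $\bar\varphi=\alpha$, and by (2) the probability to be bounded is $E[\varphi(V)\mid\mathcal E]$.

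Define the continuous nonnegative function
$$c(s)=(1+s)^{(f+d)/2-1}\int_s^\infty(1_{\{u>t\}}-\alpha)\pi(u)\,du,$$
and put $g_s(v)=v^{f/2}e^{-sv/2}$. The density of $\chi^2(f)/v$ at $s$ is $2C\pi(s)(1+s)^{(f+d)/2}g_s(v)$, for a constant $C>0$. Integration by parts in $s$ gives
$$\varphi(v)-\alpha=C\int_0^\infty c(s)\{f+d-(1+s)v\}g_s(v)\,ds .$$
Since $2vg_s'+(d-v)g_s=\{f+d-(1+s)v\}g_s$, the function $G=C\int_0^\infty c(s)g_s\,ds\ge0$ solves (8). With $b=(f-1-\delta)/2$,
$$v^{(1-\delta)/2}G(v)=C\int_0^\infty v^b\,c(u/v)\,e^{-u/2}\,du .$$
By Lemma 2, it therefore suffices to show that $sc'(s)/c(s)\ge b$ for $s\ne t$.

Let $\beta\sim\mathrm{Beta}(f/2,d/2)$ and $x=s/(1+s)$. The integral defining $c$ equals $\alpha P[\beta\le x]$ for $s<t$, and $(1-\alpha)P[\beta>x]$ for $s>t$. Linear substitutions give
$$c(s)\propto\begin{cases}s^{f/2}\displaystyle\int_0^1u^{f/2-1}\{1+s(1-u)\}^{d/2-1}du,&s<t,\\[2mm] \displaystyle\int_0^1(1+s-u)^{f/2-1}u^{d/2-1}du,&s>t.\end{cases}$$
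For $s<t$ we get $sc'/c\ge f/2-1\ge b$. For $s>t$ we get $sc'/c=(f/2-1)E[x/\beta\mid\beta>x]$. It remains to check that
$$(f-2)\,E[1-x/\beta\mid\beta>x]\le\delta-1\qquad\text{for }x\ge x_\alpha=t/(1+t).\tag{10}$$
This is immediate when $\delta=\max(1,f-1)$.

Now let $\delta=\sqrt f$, $d\ge2$ and $\alpha\le0.1$. The density of $\log\beta$ is log-concave. Let $\phi$ be its value at $\log x_\alpha$. We claim that $\phi\ge\alpha\sqrt f$.

Put $\kappa=f/2$ and $a=(d/2-1)t\ge0$. By concavity of $y\mapsto\log(1-y)$, the density at $\log x_\alpha+u$ is at most
$$\phi\exp\{\kappa u-a(e^u-1)\}.\tag{11}$$
We use Stirling's bound $\Gamma(\kappa)\le\sqrt{4\pi/f}\,(\kappa/e)^\kappa e^{1/(6f)}$ for the gamma function, and distinguish three cases.

- If $a\ge\kappa+\sqrt f$, integrating (11) over $u>0$ gives $\alpha\le\phi/\sqrt f$.
- If $a=\kappa+h$ with $0\le h<\sqrt f$, integrate (11) over all $u$. Since $h-\kappa\log(1+h/\kappa)\le h^2/(f+h)\le1-1/(1+\sqrt f)$, this gives
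$$1\le\phi\,e^aa^{-\kappa}\Gamma(\kappa)\le2e\sqrt\pi\,\phi/\sqrt f<10\phi/\sqrt f .$$
- If $a<\kappa$, integrate over $u<0$, where replacing $a$ by $\kappa$ increases (11). This gives $0.9\le2\sqrt\pi\,e^{1/6}\phi/\sqrt f$, so again $\phi>\sqrt f/10$.

The claim follows. By log-concavity, the hazard rate of $\log\beta$ is at least $\sqrt f$ beyond $\log x_\alpha$. Given $\beta>x\ge x_\alpha$, the excess $\log(\beta/x)$ is thus stochastically smaller than an exponential variable of rate $\sqrt f$. The expectation in (10) is then at most $1/(1+\sqrt f)$, and the left side of (10) is at most $(f-1)/(1+\sqrt f)=\sqrt f-1$. ∎

For Corollary 1, take $q=1$, $m=n-1$ and $Z_1=\sqrt n(\bar X-\mu)$. The intersection of $\{\hat k=k\}$ with any Borel condition on the discarded eigenvalues is $k$-monotone, so part (b) applies to every such intersection of positive probability. ∎

### 5.4 Proofs of the propositions

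*Proposition 1(a).* The columns of $Y$ are $g_1$ and $\sqrt\varepsilon g_2$, with independent standard normal $g_1,g_2\in\mathbb R^m$. The event $\{\hat k=2\}$ is $\{l_1<\theta l_2/(1-\theta)\}$. It occurs whenever $(g_1/\sqrt\varepsilon,g_2)$ lies in a fixed small neighbourhood of an orthonormal pair. Its probability is therefore at least a constant times $\varepsilon^{m/2}$.

Also $l_2\le\varepsilon|g_2|^2$, and $P[|g_2|^2>\varepsilon^{-1/2}]=o(\varepsilon^{m/2})$. Hence $l_1\to0$ in conditional probability. Since $\bar X$ is independent of $S$ and $T_2^2(\mu)\ge mn\|\bar X-\mu\|^2/l_1$, the claim follows.

*Proposition 1(b).* Here $m=2$, and the density of $(l_1,l_2,e_1)$ is proportional to $(l_1l_2)^{-1/2}(l_1-l_2)e^{-\mathrm{tr}(\Sigma^{-1}W)/2}$. Condition on $\hat\lambda_2\le c$ and let $c\to0$. The law of $y=\pm\sqrt{l_1}e_1$ converges to $N(0,\Sigma)$ weighted by $|y|$, and $V=|y|^4/y'\Sigma y$. The coverage therefore tends to
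$$E[\,|y|\,\Lambda(\sqrt V)]\,/\,E|y|,\qquad y=(g_1,\sqrt\varepsilon g_2),\tag{12}$$
where now $g_1,g_2$ are independent standard normal scalars and $\Lambda(u)=P[2\chi^2(1)\le F_{1-\alpha}(1,2)u^2]$. At $\varepsilon=0$ the ratio equals $1-\alpha$.

The function $\Lambda$ is concave and Lipschitz with $\Lambda(0)=0$, and $\sqrt V\le|y|^2/|g_1|$. On $\{g_1^2\ge\varepsilon g_2^2\}$ it follows that
$$|y|\Lambda(\sqrt V)\le|g_1|\Lambda(|g_1|)(1+2\varepsilon g_2^2/g_1^2).$$
The complementary event contributes $O(\varepsilon)$ to the numerator of (12). So the numerator exceeds its value at $\varepsilon=0$ by at most $O(\varepsilon)$. For the denominator, monotone convergence gives
$$(E|y|-E|g_1|)/\varepsilon=E[g_2^2/(|y|+|g_1|)]\to\infty .$$
Thus (12) is below $1-\alpha$ for small $\varepsilon$, and so is the coverage for sufficiently small $c$. ∎

*Proposition 2.* In finite rank, Steps 1 and 2 of Lemma 1 also apply with $\Psi=1$. For $q=1$, (7) and (2) then give
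$$E\Big[\omega\,\|(I-\Pi)Z_1\|^2\sum_{i\le k}l_i^{-1}\Big]\le k\,E\omega .$$
Fatou's lemma carries this through the two approximations in Lemma 2. Substituting $Z_1=\sqrt n(\bar X-\mu)$ and $\sum_{i\le k}l_i^{-1}=k/\{(n-1)\bar\lambda\}$ completes the proof. ∎
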